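# Erasing Principal Components Costs More Than Learning Them

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum algorithm for dimensionality reduction by linear discriminant analysis (LDA) ends by erasing $d$ unknown $D$-dimensional components from a superposition, with the help of copies of those components. In this paper, we determine how many copies this step needs. For complex components with $d\ll D$, average infidelity $\epsilon$ requires
$$(1+o(1))\,\frac{d-1}{4d}\,\frac{D}{\epsilon}\ln\frac1\epsilon$$
copies of each, and this many suffice. Learning the components takes only about $D/\epsilon$ copies. The extra logarithm is the energy of a topological vortex. For real data the cost is $\Theta(D/\epsilon^2)$ if the reduced data must be correct up to signs. If any unitary change of reduced coordinates is accepted and $d$ is fixed, the logarithm is present exactly when $d$ is even. We also find the optimal tradeoff between copies measured in advance and copies spent in each run.

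## I. INTRODUCTION

High-dimensional data sets are usually compressed before they are analyzed. Principal component analysis (PCA) and LDA do this by computing a few eigenvectors and replacing each data point by its coordinates along them [1].

Quantum algorithms that output these eigenvectors as quantum states were given by Lloyd et al. for PCA [2] and by Cong and Duan for LDA [3]. To obtain the reduced data itself, one must also remove the eigenvectors from a superposition. For PCA, Yu et al. [4] project them onto a data point, which they call an anchor. For LDA, Yu, Guo and Lin [5] propose a *replacement* step that uses no anchor and erases each eigenvector against one spare copy. It is natural to ask how many spare copies such a step really needs.

Several related obstacles are known. An unknown state cannot be deleted against a copy [6]. Harrow et al. [7] limited dimensionality reduction from a single copy and asked what more copies allow. Unknown states cannot be superposed from one copy each [8], and Gavorová [9] showed by a topological argument that no number of copies works for all inputs. A state can be absorbed into a pool of copies at the price of entangling the pool [10], and Goldin and Zhandry [11] showed that polynomially many copies of a random $|\psi\rangle$ do not yield $|\psi\rangle-|0\rangle$. Tajima et al. [12] bounded the coherence needed to erase entanglement under a conservation law. To our knowledge, the optimal cost of replacement has not been determined.

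In this paper, we give algorithms for replacement and matching lower bounds. The main tool is a pointwise inequality: the impurity of the output controls its gradient with respect to the unknown vectors. It turns a topological obstruction of the kind found in [9] into a sharp rate, which holds on average and uniformly in $D$.

Section II reviews the replacement step and defines its error. Section III presents the algorithms. Section IV proves the lower bounds and collects the results in one theorem. Section V concludes.

## II. REVIEW OF THE REPLACEMENT STEP

Let $S_W$ and $S_B$ be the within-class and between-class scatter matrices, and let $v_1,\dots,v_d$ be the leading eigenvectors of $\rho\propto S_W^{-1/2}S_BS_W^{-1/2}$. We call $V=(v_1,\dots,v_d)$ a *frame*. With $Y=(y_{ij})$ the reduced data, step (3.4) of [5] is meant to perform
$$\sum_{i,j}y_{ij}|i\rangle|v_j\rangle|j\rangle\ \longmapsto\ \sum_{i,j}y_{ij}|i\rangle|j\rangle. \tag{1}$$
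We call the second register the *feature* and the third the *label*. The circuit in [5] compares the feature with a copy of $|v_j\rangle$ bit by bit, which presupposes that $v_j$ is a basis vector. In general, copies cannot distinguish $v_j$ from $-v_j$, so $Y$ can only be obtained up to a convention for its columns.

An *$n$-copy replacement* is a channel $\Lambda$ from the feature, the label and $n$ copies of each $|v_j\rangle$ to $\mathbb C^d$. It induces a channel on $\mathbb C^d$ and a Choi state,
$$\Phi_V(|k\rangle\langle l|)=\Lambda\Big(|v_k,k\rangle\langle v_l,l|\otimes\bigotimes_j|v_j\rangle\langle v_j|^{\otimes n}\Big),\qquad J(V)=\frac1d\sum_{k,l}|k\rangle\langle l|\otimes\Phi_V(|k\rangle\langle l|).$$
Let $J_W$ be the Choi state of a unitary $W$. For a group $\mathcal G$ of accepted conventions, the *error* is $\mathbb E_V[1-F(V)]$, where
$$F(V)=\max_{W\in\mathcal G}\operatorname{tr}\,J(V)J_W .$$
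Here $V$ is a Haar-random real or complex frame. The convention may depend on $V$ in any way, but it may not change from run to run.

We take $\mathcal G$ to be the diagonal sign matrices, the diagonal unitaries, or all of $U(d)$. The least $n$ achieving error at most $\epsilon$ is denoted by $n_{\rm sign}$, $n_{\rm phase}$ or $n_{\rm unit}$, respectively. Throughout, $2\le d\le D/2$, and $\|\cdot\|$ is the Hilbert–Schmidt norm.

If $Y^TY\propto I$, then $F$ is the fidelity of the output of (1) with the best accepted form of $Y$. Every real frame arises in this way. For each $j$, take two classes with centroids $\pm v_j/\sqrt j$, each consisting of $j$ repetitions of the $2D$ points "centroid $\pm$ a basis vector". With the definitions of [5], $S_W\propto I$, $\rho\propto\sum_jv_jv_j^T/j$ and $Y^TY\propto I$. A copy of $\rho$ can be made from one copy of each $v_j$, so our lower bounds also hold for $n$ copies of $\rho$.

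We also consider *trained* replacement. Here $m$ copies of each $v_j$ are measured once, giving a classical key. Every later run uses the key and $n$ fresh copies of each $v_j$. The convention may depend on the key, and the error is averaged over it.

For comparison, the optimal measurement of $m$ copies of $v\in\mathbb C^D$ returns a unit vector $r$ with [13]
$$|\langle r|v\rangle|^2\sim\mathrm{Beta}(m+1,D-1). \tag{2}$$
Its mean infidelity is $(D-1)/(m+D)$. Thus $D/\epsilon$ copies suffice to learn each component.

## III. QUANTUM ALGORITHMS FOR REPLACEMENT

### A. Basic ideas

We merge the feature with its $n$ copies and remove one register that is in a known anchor state $|r\rangle$. When many registers are in that state, the rest hardly changes. This combines the anchor of [4] with the Susskind–Glogower shift [14].

Write $v=ar+bw$, with $w\perp r$ a unit vector and $b\ge0$. On the symmetric subspace of $s$ registers, let $C_s$ be the isometry that counts the registers in state $|r\rangle$ and moves them to the end:
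$$C_s|v\rangle^{\otimes s}=\sum_{\kappa=0}^s\binom s\kappa^{1/2}a^\kappa b^{s-\kappa}\,|\kappa\rangle\,|w\rangle^{\otimes(s-\kappa)}|r\rangle^{\otimes\kappa}.$$

### B. Anchored replacement

Choose anchors $r_1,\dots,r_d$. Controlled on the label $j$, perform the following steps with $r=r_j$.

(1) *Count.* Apply $C_{n+1}$ to the $n$ copies of $v_j$ and the feature.

(2) *Shift.* If $\kappa\ge1$, lower $\kappa$ by one, reset the last register from $|r_j\rangle$ to $|0\rangle$, and apply $C_n^{-1}$ to the others. If $\kappa=0$, write $j$ into a flag register.

(3) *Output.* Discard everything except the label.

Put $a_j=\langle r_j|v_j\rangle$, $p_j=|a_j|^2$ and $\mu_j=(n+1)p_j$. After step (2), the unflagged part of block $j$ has overlap $(a_j/|a_j|)\,g_j$ with $|v_j\rangle^{\otimes n}$, where
$$g_j=\mathbb E\sqrt{\frac{\mu_j}{K+1}},\qquad K\sim\mathrm{Bin}(n,p_j).$$
Appendix A shows that
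$$0\le1-g_j\le\min\Big\{1,\ \frac1{8\mu_j}+\frac2{\mu_j^2}\Big\}\le\min\Big\{1,\frac3{\mu_j}\Big\}. \tag{3}$$
Flagged parts of different branches are orthogonal. Hence $\Phi_V$ is the unitary $\mathrm{diag}(a_j/|a_j|)$ followed by multiplication of each off-diagonal entry $(k,l)$ by $g_kg_l$. Therefore
$$1-F\le\frac1{d^2}\sum_{k\ne l}(1-g_kg_l)\le\frac{2(d-1)}{d^2}\sum_j(1-g_j). \tag{4}$$

### C. Choice of the anchors

*Phases.* Take every $r_j=(|1\rangle+i|2\rangle)/\sqrt2$. The density of $p_j$ is $(D-1)(1-p)^{D-2}$ for complex frames, and $(D-2)(1-2p)^{(D-4)/2}$ on $[0,1/2]$ for real frames. Thus $\mu_j$ has density at most $1/\nu$, where $\nu=(n+1)/(D-1)$. For $\nu\ge1$, we integrate (3) over $[0,1]$, $[1,\nu]$ and $[\nu,\infty)$, using on the last range only that its probability is at most one. Then (4) gives
$$\text{error}\le\frac{d-1}{d}\cdot\frac{\ln\nu+48}{4\nu}. \tag{5}$$

*Signs.* For real frames take $r_j=|1\rangle$, so that $a_j/|a_j|=\pm1$. Since $\Pr(p_j\le y)\le\sqrt{Dy}$,
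$$\text{error}\le2\int_0^1\Pr(\mu_j<3/y)\,dy\le4\sqrt{\frac{3D}{n+1}}. \tag{6}$$

*Training.* Let $r_j$ be the outcome of the measurement (2) on $m\ge1$ copies of $v_j$. Then $\mathbb E\,p_j^{-1}=(m+D-1)/m$, so in the phase convention
$$\text{error}\le\frac{6(m+D-1)}{m(n+1)}. \tag{7}$$
In particular, one training copy of each component removes the logarithm.

### D. Real data with odd $d$

For odd $d$, a suitable unitary convention removes the logarithm without training. Draw, once and for all, independent standard complex Gaussian matrices $R_{il}$ of size $d\times D$ and rows $u_{il}$ of length $D$, for $i\le d-1$ and $l\le2$. Let $G(V)$ be the $(d-1)\times d$ matrix whose $i$th row is
$$\sum_{l=1}^2\det(R_{il}V)\,u_{il}V .$$
Let $W(V)\in SU(d)$ have as its first $d-1$ rows the Gram–Schmidt orthonormalization of the rows of $G(V)$.

For a diagonal sign matrix $Z$, we have $G(VZ)=G(V)\det(Z)Z$. Since $d$ is odd, $\det(Z)Z\in SU(d)$, and so
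$$W(VZ)=\pm W(V)Z. \tag{8}$$
Appendix B shows that, for any two real frames and on average over the Gaussians,
$$\mathbb E\|W(V')-W(V)\|^2\le C_d\|V'-V\|^2. \tag{9}$$

The algorithm has two steps.

(1) *Estimate.* Measure the copies as in (2), obtaining $r_1,\dots,r_d$. Let $\hat V$ be a real frame minimizing $\sum_j\|\hat v_j\hat v_j^T-r_jr_j^\dagger\|^2$.

(2) *Rotate.* Apply any channel having the Kraus operator $\sum_jW(\hat V)|j\rangle\langle\hat v_j,j|$.

By (8), the signs of the $\hat v_j$ affect this operator only through a global sign. We may therefore assume $\langle\hat v_j|v_j\rangle\ge0$. The triangle inequality and (2) give $\mathbb E\|\hat V-V\|^2\le8dD/n$. Moreover,
$$1-F\le\mathbb E\Big[1-\big|d^{-1}\operatorname{tr}\big(W(V)^\dagger W(\hat V)\,\mathrm{diag}\langle\hat v_j|v_j\rangle\big)\big|^2\Big]\le\frac1d\,\mathbb E\big[\|W(\hat V)-W(V)\|^2+\|\hat V-V\|^2\big],$$
where the expectation is over $\hat V$. By (9), some fixed choice of the Gaussians achieves
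$$\text{error}=O_d(D/n). \tag{10}$$

## IV. COPY COMPLEXITY ANALYSIS

We now consider an arbitrary replacement with error at most $\epsilon$. Given the other vectors, $v_j$ is uniform on the unit sphere of a space of dimension $N=D-d+1$. Let $\nabla_j$ be the gradient as $v_j$ moves in the directions orthogonal to all of $V$.

Two elementary facts are used repeatedly. First, multiplying $v_j$ by $e^{i\alpha}$ acts as
$$J\mapsto(Z_\alpha\otimes I)J(Z_\alpha\otimes I)^\dagger,\qquad Z_\alpha=e^{i\alpha|j\rangle\langle j|}. \tag{11}$$
Second, $\operatorname{tr}J^2\ge F^2$, so $\mathbb E(1-\operatorname{tr}J^2)\le2\epsilon$.

### A. Impurity controls the gradient

**Lemma 1.** *At every real or complex frame,*
$$\sum_j\|\nabla_jJ\|^2\le4(n+1)(1-\operatorname{tr}J^2).$$

*Proof.* Let $S$ be a Stinespring isometry of $\Lambda$ with environment $\mathcal H_E$. Define the isometry $A:\mathbb C^d\to\mathbb C^d\otimes\mathcal H_E$ by
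$$A|k\rangle=S\Big(|v_k,k\rangle\otimes\bigotimes_l|v_l\rangle^{\otimes n}\Big).$$
Let $\{e_a\}$ be an orthonormal basis of $V^\perp$, and let $B_{ja}$ be the derivative of $A$ as $v_j$ moves towards $e_a$.

The column $B_{ja}|k\rangle$ is $S$ applied to a sum of $n+\delta_{jk}$ product vectors, each with one factor $v_j$ changed to $e_a$. Over all $j,a,k$, these product vectors are orthonormal, and they are orthogonal to the unchanged ones. Hence
$$AA^\dagger+\frac1{n+1}\sum_{j,a}B_{ja}B_{ja}^\dagger\le I .$$

The vector $d^{-1/2}\sum_k|k\rangle\otimes A|k\rangle$ purifies $J$. Its marginal on $\mathcal H_E$ is $\sigma=d^{-1}\operatorname{tr}_{\mathbb C^d}AA^\dagger$, so $\operatorname{tr}\sigma^2=\operatorname{tr}J^2$. The derivative of $J$ towards $e_a$ is $X_{ja}+X_{ja}^\dagger$, where
$$X_{ja}=\frac1d\sum_{k,l}|k\rangle\langle l|\otimes\operatorname{tr}_E\big(B_{ja}|k\rangle\langle l|A^\dagger\big),\qquad\|X_{ja}\|^2=\frac1d\operatorname{tr}\big[(I\otimes\sigma)B_{ja}B_{ja}^\dagger\big].$$
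It follows that
$$\sum_{j,a}\|X_{ja}\|^2\le\frac{n+1}d\operatorname{tr}\big[(I\otimes\sigma)(I-AA^\dagger)\big]=(n+1)(1-\operatorname{tr}\sigma^2).$$
In the complex case the direction $ie_a$ also occurs, with derivative $i(X_{ja}-X_{ja}^\dagger)$. The identity $\|X+X^\dagger\|^2+\|X-X^\dagger\|^2=4\|X\|^2$ finishes both cases. ∎

For real frames, the block $(k,l)$ of $J$ with $k\ne l$ is odd in $v_k$ and in $v_l$. An odd function $h$ on $S^{N-1}$ satisfies $\mathbb E|\nabla h|^2\ge(N-1)\mathbb E|h|^2$. The diagonal blocks contribute at most $1/d$ to $\operatorname{tr}J^2$. Therefore
$$\sum_j\mathbb E\|\nabla_jJ\|^2\ge2(D-d)\big(\mathbb E\operatorname{tr}J^2-1/d\big),$$
and Lemma 1 gives
$$\mathbb E\operatorname{tr}J^2\le\frac1d+\frac{d-1}d\cdot\frac{2(n+1)}{D-d+2(n+1)}. \tag{12}$$
This also holds for complex frames, since a complex Haar frame is an independent Haar unitary applied to a real one.

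Equation (12) implies $n_{\rm unit}=\Omega(D/\epsilon)$, uniformly in $d$. With one spare copy of each component, the mean purity is at most $1/d+4/(D-d)$. Simply measuring the label already gives $1/d$.

### B. Reduction to two components

Put $c_{jk}=\langle j|\Phi_V(|j\rangle\langle k|)|k\rangle$. For $W=\mathrm{diag}(w_j)$, we have $\operatorname{tr}JJ_W=d^{-2}\sum_{j,k}\bar w_jw_kc_{jk}$. Hence, in the phase convention, some $j\ne k$ satisfy
$$\mathbb E(1-|c|)\le\frac d{d-1}\,\epsilon,\qquad c=c_{jk}. \tag{13}$$
In the sign convention, the same holds with $|\mathrm{Re}\,c|$ in place of $|c|$.

Fix the other $d-2$ vectors. We build a replacement for the pair $v_j,v_k$ in dimension $D-d+2$ as follows.

(1) Copy the label coherently into a new qubit and run $S$.

(2) Controlled on that qubit, reset the output of $S$ to a blank if it equals the label. Otherwise, write the label into a flag.

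(3) Output the qubit.

The induced channel preserves populations and multiplies the coherence by $c$. Its phase error is $\mathbb E(1-|c|)/2$. Its Choi state has impurity $(1-|c|^2)/2$ and squared gradient $|\nabla c|^2/2$. Lemma 1 therefore gives
$$|\nabla_jc|^2\le4(n+1)(1-|c|^2). \tag{14}$$

### C. The sign convention

Let $f=\mathrm{Re}\,c$ and $h=\int_0^f\sqrt{1-s^2}\,ds$. Then $h$ is odd in $v_j$ and $|h|\ge|f|/2$. By (14), $|\nabla_jh|\le4\sqrt{n+1}\,(1-|f|)$.

Following the Maurey–Pisier argument [15], we integrate the derivative of $h$ along a random half great circle from $v_j$ to $-v_j$. This yields $2\,\mathbb E|h|\le\pi\,\mathbb E|\nabla_jh|/\sqrt{N-1}$. With (13), we obtain
$$1-2\epsilon\le8\pi\epsilon\sqrt{\frac{n+1}{D-d}}. \tag{15}$$
This matches (6).

### D. The logarithmic factor

Let $\mathcal N=\{J_W:W\in U(d)\}$. Fix all vectors except $v_j$, and restrict $v_j$ to a subspace $L$ orthogonal to them. We consider two cases.

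(i) The frames are complex and $L\cong\mathbb C^2$. Let $\Sigma$ be the projective line of $L$, a sphere of radius $1/2$.

(ii) The frames are real, $d$ is even and $L\cong\mathbb R^3$. Let $\Sigma$ be the unit sphere of $L$.

Let $\nabla$ be the part of $\nabla_j$ along $L$, and put
$$\mathcal E_L=\int_\Sigma\|\nabla J\|^2,\qquad\delta_L=\int_\Sigma\operatorname{dist}(J,\mathcal N)^2 .$$
In case (i), both integrands are well defined on $\Sigma$ by (11).

**Lemma 2.** *For every $\eta\in(0,1)$ there is $C=C(\eta,d)$ such that, in both cases, $\delta_L>0$ and*
$$\mathcal E_L\ge(1-\eta)\,\frac{2\pi(d-1)}{d^2}\,\ln\frac1{\delta_L}-C .$$

The proof is in Appendix C. We now average over uniformly random $L$ and over the other vectors. In case (i), $\Sigma$ has area $\pi$ and contains one of the $D-d$ complex directions. Since $\operatorname{dist}(J,\mathcal N)^2\le2(1-F)$,
$$\mathbb E\|\nabla_jJ\|^2=\frac{D-d}\pi\,\mathbb E\,\mathcal E_L,\qquad\mathbb E\,\delta_L\le2\pi\epsilon .$$
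Lemma 1 gives $\sum_j\mathbb E\|\nabla_jJ\|^2\le8(n+1)\epsilon$. Summing Lemma 2 over $j$ and applying Jensen's inequality, we find in the unitary convention that
$$n+1\ge\frac{D-d}\epsilon\Big[(1-\eta)\frac{d-1}{4d}\ln\frac1\epsilon-C'(\eta,d)\Big]. \tag{16}$$
In case (ii), $\mathbb E\|\nabla_jJ\|^2=(D-d)\,\mathbb E\,\mathcal E_L/(8\pi)$ and $\mathbb E\,\delta_L\le8\pi\epsilon$. So (16) holds with its right side divided by $8$.

In the phase convention, the dependence of $C'$ on $d$ can be removed. By (13), some value of the other $d-2$ vectors gives a two-component replacement with error at most $d\epsilon/(2(d-1))$. Applying (16) to it gives
$$n+1\ge\frac{D-d}\epsilon\Big[(1-\eta)\frac{d-1}{4d}\ln\frac1\epsilon-C''(\eta)\Big]. \tag{17}$$
Since two is even, (17) also holds for real frames and every $d$, again with the right side divided by $8$.

### E. Summary

The upper bounds (5)–(7) and (10), the lower bounds (12) and (15)–(17), and the lower bounds for training in Appendix D together prove the following.

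**Theorem.** *Let $2\le d\le D/2$ and let $\epsilon$ be sufficiently small. All estimates are uniform in $D$. They are uniform in $d$ unless $d$ is said to be fixed.*

*(a) For complex frames, as $\epsilon\to0$,*
$$(1-o(1))(D-d)\ \le\ \frac{4d}{d-1}\cdot\frac{\epsilon\,n_{\rm phase}}{\ln(1/\epsilon)}\ \le\ (1+o(1))(D-1).$$
*For fixed $d$, the same bounds hold for $n_{\rm unit}$.*

*(b) For real frames, $n_{\rm sign}=\Theta(D/\epsilon^2)$ and $n_{\rm phase}=\Theta(D\epsilon^{-1}\ln\epsilon^{-1})$. For real and complex frames, $n_{\rm unit}=\Omega(D/\epsilon)$.*

*(c) For real frames and fixed $d$, $n_{\rm unit}$ is $\Theta(D/\epsilon)$ if $d$ is odd and $\Theta(D\epsilon^{-1}\ln\epsilon^{-1})$ if $d$ is even.*

*(d) In the phase convention with $1\le m\le D$ training copies, the least $n+1$ is $\Theta(D/(m\epsilon))$ for complex frames. For real frames and fixed $\epsilon$, it is $\Theta(D/m)$.*

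**Table I.** Order of the number of copies of each component needed without training.

| Task | Real frames | Complex frames |
|---|---|---|
| Learning (upper bound) | $D/\epsilon$ | $D/\epsilon$ |
| Replacement, signs | $D/\epsilon^2$ | not considered |
| Replacement, phases | $(D/\epsilon)\ln(1/\epsilon)$ | $(D/\epsilon)\ln(1/\epsilon)$ |
| Replacement, unitary, fixed even $d$ | $(D/\epsilon)\ln(1/\epsilon)$ | $(D/\epsilon)\ln(1/\epsilon)$ |
| Replacement, unitary, fixed odd $d$ | $D/\epsilon$ | $(D/\epsilon)\ln(1/\epsilon)$ |

At fixed error, part (d) shows that the least total $m+n$ is $\Theta(\sqrt D)$. This is the scale that also appears in distributed inner product estimation [16].

## V. CONCLUSIONS

We have determined the copy complexity of the replacement step. Without training it grows linearly in $D$, and under most conventions its dependence on the error is strictly worse than that of tomography. A classical key learned in advance lowers the total cost to $\Theta(\sqrt D)$ at fixed error, and no further.

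The lower bounds concern the step as posed in [5], acting on the feature and the label with copies of the components or of $\rho$. They do not apply to algorithms that use the data or its preparation circuits coherently during this step, as the anchor method of [4] does. For the unitary convention with $d$ growing, our bounds differ by a factor $\ln(1/\epsilon)$. Closing this gap, and finding the leading constants for real data, remain open.

## APPENDIX A: PROOF OF EQ. (3)

Drop the index $j$. As the modulus of an overlap, $g\in[0,1]$, so we may assume $\mu\ge1$. Put $q=1-p$ and $y=K+1-\mu=(K-np)+q$. The binomial moments give
$$\mathbb Ey=q,\qquad\mathbb Ey^2=npq+q^2\ge\mu q-1,\qquad\mathbb Ey^3=npq(1-2p)+3npq^2+q^3\le4\mu+1 .$$
The fourth derivative of $(1+x)^{-1/2}$ is positive, so
$$(1+x)^{-1/2}\ge1-\tfrac12x+\tfrac38x^2-\tfrac5{16}x^3\qquad(x>-1).$$
Taking $x=y/\mu$ and averaging yields
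$$g\ge1-\frac q{8\mu}-\frac3{8\mu^2}-\frac{5(4\mu+1)}{16\mu^3}\ge1-\frac1{8\mu}-\frac2{\mu^2}.$$

## APPENDIX B: PROOF OF EQ. (9)

Write a full-rank $(d-1)\times d$ matrix as $H=TQ$, where $T$ is lower triangular with positive diagonal and $Q$ consists of the first rows of $W\in SU(d)$. The matrix $dW\,W^\dagger$ is traceless and anti-Hermitian, and it is determined by the entries of $T^{-1}dH\,W^\dagger$ on and above the diagonal. Hence $\|dW\|\le C_d\|dH\|/s_{\min}(H)$, where $s_{\min}$ is the least singular value. It follows that
$$\|W(H')-W(H)\|\le C_d\|H'-H\|/s_{\min}(H).$$
Indeed, integrate along the segment if $\|H'-H\|\le s_{\min}(H)/2$. Otherwise the bound is trivial.

Let $\Delta$ be diagonal with $\Delta_{ii}^2=\sum_l|\det R_{il}V|^2$. Positive scaling of rows does not change $W$. Taking $H=\Delta^{-1}G(V)$ and $H'=\Delta^{-1}G(V')$, we get
$$\|W(V')-W(V)\|\le C_d\,\|\Delta^{-1}\|\,s_{\min}(H)^{-1}\,\|G(V')-G(V)\|.$$
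We bound the three factors in turn.

Each $|\det R_{il}V|^2$ is a product of independent Gamma variables of shapes $1,\dots,d$, so $\mathbb E|\det R_{il}V|^{-3/2}<\infty$. Since $\Delta_{ii}^2\ge|\det R_{i1}V|\,|\det R_{i2}V|$ and these two determinants are independent, $\|\Delta^{-1}\|\in L^3$.

The matrix $H$ is standard complex Gaussian and independent of $\Delta$. The squared distance from each row to the span of the others is Gamma of shape $2$. The sum of the reciprocals of these squared distances is at least $s_{\min}(H)^{-2}$, so $s_{\min}(H)^{-1}\in L^3$.

Finally, $G(V')-G(V)$ telescopes into $O_d(1)$ products of Gaussians of variance at most one, except for one factor in each product of variance at most $\|V'-V\|^2$. Its $L^6$ norm is therefore $O_d(\|V'-V\|)$.

All these bounds depend only on $d$. By independence, the product of the first two factors lies in $L^3$, and Hölder's inequality gives (9).

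## APPENDIX C: PROOF OF LEMMA 2

We adapt the vortex-ball method of Sandier [17] and Jerrard [18].

**1. Loops in $\mathcal N$.** The manifold $\mathcal N$ is $SU(d)/\mathbb Z_d$. If $W^{-1}\dot W=iH$ with $H$ traceless, then $\|\dot J_W\|^2=(2/d)\operatorname{tr}H^2$.

A noncontractible loop lifts to a path from $W$ to $e^{2\pi ik/d}W$, with $1\le k\le d-1$. The shortest such path is $We^{itH}$, $0\le t\le1$, where $H$ has eigenvalues $2\pi(k/d+m_s)$ with integers $m_s$ summing to $-k$. Then
$$\operatorname{tr}H^2=4\pi^2\Big(\sum_sm_s^2-\frac{k^2}d\Big)\ge4\pi^2\Big(k-\frac{k^2}d\Big)\ge4\pi^2\,\frac{d-1}d .$$
So every noncontractible loop has length at least $\ell$, where $\ell^2=8\pi^2(d-1)/d^2$. The loop $\alpha\mapsto J_{WZ_\alpha}$, $0\le\alpha\le2\pi$, is noncontractible and has speed $\ell/2\pi$.

**2. Some disc contains a vortex.** Let $\psi=\operatorname{dist}(J,\mathcal N)$. Choose $\tau>0$ so that, within distance $\tau$ of $\mathcal N$, the nearest-point projection $\Pi$ is smooth and has derivative of norm at most $1+\eta/8$. It commutes with the action (11). Choose a small $r_0>0$ with $r_0^2\le\eta/8$.

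Suppose that finitely many disjoint closed discs in $\Sigma$ have total radius at most $r_0$, and that $\psi\le\tau$ outside their interiors. We claim that one of the boundary circles satisfies
$$\oint\|\nabla J\|\ge\ell':=(1-\eta/4)\,\ell. \tag{18}$$

In case (i), represent the points of a disc of radius $r$ by the vectors $(\cos s,e^{i\varphi}\sin s)$, $s\le r$, in a basis adapted to its centre. On the boundary, the velocity along the phase direction is $\sin^2r$. Thus the loop $\Pi J$ has length at most
$$(1+\eta/8)\oint\|\nabla J\|+\ell\sin^2r .$$
In case (ii), the same bound holds without the last term. If (18) fails for every disc, each of these loops is shorter than $\ell$. They are then contractible, and $\Pi J$ extends continuously over every disc.

In case (i), we extend further along the phase direction by (11). This gives a continuous map $S^3\to\mathcal N$ that sends each phase circle to a loop $J_{WZ_\alpha}$. That loop is noncontractible, although $S^3$ is simply connected. This is a contradiction of the same kind as in [9].

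In case (ii), a random great circle meets a disc of radius $r$ with probability at most $r$, so some great circle misses all the discs. Lift $\Pi J$ along it to a path $W_t\in SU(d)$. By (11), $W_{t+\pi}=\zeta W_tZ_\pi$ for a constant $\zeta$, and taking determinants gives $\zeta^d=-1$. Hence $W_{2\pi}=\zeta^2W_0$, and $\zeta^2\ne1$ because $d$ is even. The loop is noncontractible, although the map extends over a hemisphere. This contradiction proves the claim.

The claim also applies to the empty family of discs, where it shows that $\psi\le\tau$ cannot hold everywhere. In particular, $\delta_L>0$.

**3. Initial discs.** Write $\mathcal E=\mathcal E_L$ and $\delta=\delta_L$. We may assume that $\delta$ is small in terms of $\eta$ and $d$, and that $\mathcal E\le(\ell^2/4\pi)\ln(1/\delta)$. Otherwise the lemma is immediate.

The set $\{\psi>\tau/2\}$ has area at most $4\delta/\tau^2$, and $|\nabla\psi|\le\|\nabla J\|$. By the coarea formula, the Cauchy–Schwarz inequality and Sard's theorem, some regular level set $\{\psi=s\}$ with $\tau/2<s<\tau$ has length at most
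$$\lambda=8\tau^{-2}\sqrt{\mathcal E\delta}<r_0 .$$

Cover each of its finitely many components by a disc whose radius equals the length of the component. Whenever two discs meet, replace them by one that contains both and whose radius is the sum of their radii. We obtain disjoint discs of total radius at most $\lambda$.

Their complement is connected and avoids the level set. It has at least half the area of $\Sigma$, so the smallness of $\delta$ forces $\psi<s$ there. By step 2, the family of discs is nonempty.

**4. Growth.** Let every radius grow according to $dr/dt=r$, merging discs as above when they touch. Stop when the total radius is $r_0$, which takes time at least $\ln(r_0/\lambda)$. The annuli swept out are disjoint.

At each time other than a merging time, some circle satisfies (18). If its radius is $r$, its circumference is at most $2\pi r$, so $r\oint\|\nabla J\|^2\ge\ell'^2/2\pi$. Integrating in time gives
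$$\mathcal E\ge\frac{\ell'^2}{2\pi}\ln\frac{r_0}\lambda\ge\frac{\ell'^2}{4\pi}\Big(\ln\frac1\delta-\ln\ln\frac1\delta-C\Big).$$
Since $\ell'^2\ge(1-\eta/2)\ell^2$ and $\ell^2/4\pi=2\pi(d-1)/d^2$, the lemma follows. ∎

## APPENDIX D: LOWER BOUNDS WITH TRAINING

Let $\epsilon\le1/4$. Equation (13) holds on average over the key, so $\mathbb E|c|\ge1/2$. Equation (14) holds for each key.

Condition on the key and on all vectors except $v=v_j$. The density of $v$ relative to the uniform measure is $q=\sum_i|f_i|^2$, where the $f_i$ are homogeneous polynomials of degree $m$ in $v$. Let $\mathbb E_0$ denote the uniform average, so that $\mathbb E_0q=1$.

**Complex frames.** Say that $u$ has charge $k$ if $u(e^{i\alpha}v)=e^{ik\alpha}u(v)$. Let $\partial u$ and $\bar\partial u$ be the linear and antilinear parts of $\nabla_ju$, so that $|\nabla_ju|^2=2|\partial u|^2+2|\bar\partial u|^2$. For $u,u'$ of charge $k$, the Bochner–Kodaira identity reads
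$$\mathbb E_0\big[\langle\partial u',\partial u\rangle-\langle\bar\partial u',\bar\partial u\rangle\big]=k(N-1)\,\mathbb E_0\,\bar u'u .$$
For $N=2$, with coordinates $z_1,z_2$ for $v$, it follows by integration by parts: the commutator of $\partial=\bar z_2\partial_{z_1}-\bar z_1\partial_{z_2}$ with its conjugate is the charge. Averaging over two-dimensional subspaces gives the general case.

Taking $u=u'=f_i$ shows that $\mathbb E_0\sum_i|\partial f_i|^2=m(N-1)$. Also $|\bar\partial q|^2=|\partial q|^2\le q\sum_i|\partial f_i|^2$. Now take $u=c$ and $u'=qc$, which have charge one. With $\mathcal E=\mathbb E_0\,q|\nabla_jc|^2$, the Cauchy–Schwarz inequality gives
$$(N-1)\,\mathbb E_0\,q|c|^2\le\frac{\mathcal E}2+\sqrt{m(N-1)\mathcal E}.$$
By concavity, this remains true after averaging over the conditioning. The left side is then at least $(N-1)/4$, which forces $\mathcal E\ge(N-1)/(64m)$. On the other hand, (13) and (14) give $\mathcal E\le16(n+1)\epsilon$. Hence
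$$m(n+1)\ge\frac{D-d}{1024\,\epsilon}.$$

**Real frames.** We may take the $f_i$ real by splitting them into real and imaginary parts. Gaussian hypercontractivity states that $\|f\|_4\le3^{m/2}\|f\|_2$ for polynomials of degree $m$ [19]. For homogeneous polynomials it passes to the sphere, so $\|q\|_2\le3^m$.

By (14), $c$ is $2\sqrt{n+1}$-Lipschitz. It has mean zero because it is odd. Concentration on the sphere [20] therefore gives $\|c\|_{2m}\le C\sqrt{m(n+1)/N}$. Consequently,
$$\mathbb E_0\,q|c|\le\big(\mathbb E_0\,q|c|^m\big)^{1/m}\le3\|c\|_{2m}\le3C\sqrt{m(n+1)/N}.$$
Averaging and using $\mathbb E|c|\ge1/2$ gives $m(n+1)=\Omega(D)$.
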